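# On the Field Size for Cooperative Data Exchange with a Leader

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large the coding field must be when $k$ wireless clients exchange packets over a broadcast channel. El Rouayheb, Sprintson and Sadeghi proved two upper bounds on the number of linear transmissions, both for fields with at least $k$ elements. We show that both bounds hold over every finite field with at least $C_0\sqrt{k}\log^2 k$ elements, where $C_0$ is an absolute constant and the number of packets is arbitrary. A known example violates both bounds over fields with at most $\sqrt{2k}-2$ elements, so the exponent $1/2$ is optimal. In particular, fields of size $k^{1/2+o(1)}$ suffice for an optimal exchange when one client holds all the packets. The main step shows that any $k$ prescribed maximal minors of a matrix can be made simultaneously nonzero over such a field. The proof is existential.

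## I. Introduction

Coding lets nearby wireless clients repair each other's packet losses with few broadcasts. The price is arithmetic over a finite field, and the usual guarantees require a field that grows linearly with the number of clients. In this paper we ask how much of that growth is necessary.

Consider an example from [2]. One client, the *leader*, holds packets $x_1,\dots,x_4$, and each of six other clients lacks a different pair. Over $GF(3)$, the broadcasts $x_1+x_3+x_4$ and $x_2+x_3+2x_4$ serve everyone. Over $GF(2)$, two linear broadcasts do not suffice. Larger examples of this kind force a field of size about $\sqrt{2k}$ for $k$ clients.

El Rouayheb, Sprintson and Sadeghi [1] introduced cooperative data exchange and gave two upper bounds on the number of transmissions. One comes from a scheme that first creates a leader, and the other from a greedy procedure, Algorithm IE. Both use the network coding argument of [3], which asks for at least $k$ field elements. Later work determined the optimum over large fields [4], [5], [6]. Constructions from MDS codes [7] use fields that grow with the number of packets instead.

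The leader's task is equivalent to designing an erasure code with prescribed decoding sets. For that problem, [8] bounds the field size by a strong chromatic number, which is at least the size of the sets. The task is also a special case of multicast. For multicast, lower bounds of order $\sqrt k$ are classical [9], [10], and they are tight for two source symbols [11]. We know of no published bound for the leader's task that is $o(k)$ independently of the number of packets.

**Contribution.** We determine the field size required by the two upper bounds of [1] to within a factor $O(\log^2k)$: it lies between $\sqrt{2k}-2$ and $C_0\sqrt k\log^2k$. The lower estimate is known, and the matching construction is new. Our codes are optimal whenever the leader-based bound is tight. We do not prove optimality for other instances.

**Organization.** Section II gives the model and our tools. Section III states the bounds. The construction has three steps. Section IV finds the last transmission, Section V serves clients whose demands are scattered, and Section VI deals with clusters of similar demands. Section VII lists open questions.

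## II. Model

We use the notation of [1]. The packets $X=\{x_1,\dots,x_n\}$ take values in $\mathbb F=GF(q)$. Each of $k\ge2$ clients $c_i$ holds a set $X_i\subseteq X$ and wants $\overline{X_i}=X\setminus X_i$, where $\bigcup_iX_i=X$. The smallest and largest values of $|X_i|$ are $n_{min}$ and $n_{max}$. Let $\tau_q$ be the least number of scalar linear broadcasts that let every client decode. For $q\ge k$, it is shown in [1] that

$$\tau_q\le\min_i\Big\{|\overline{X_i}|+\max_j|\overline{X_j}\cap X_i|\Big\},\tag{1}$$

$$\tau_q\le\min\{n,\;2n-n_{max}-n_{min}\}.\tag{2}$$

Over any field, (1) implies (2), by taking $|X_i|=n_{max}$.

Logarithms are binary. The *nullity* of a list of vectors is its length minus its rank. A *transversal* of a list of subspaces consists of one vector from each. We use the following standard facts; for T1–T3 see [17].

- **T1 (Rado, Hall).** If every $u$ members of a list of subspaces span dimension at least $u$, the list has an independent transversal. If every $u$ members of a list of sets cover at least $u-t$ elements, all but $t$ of the sets can be given distinct representatives.
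- **T2 (Edmonds).** If a matroid satisfies $|A|\le t\operatorname{rank}A$ for all $A$, with $t$ an integer, it splits into $t$ independent sets.
- **T3 (Edmonds).** Let $g$ be an integer-valued, nondecreasing, submodular function that is nonnegative on nonempty sets. The sets $R$ with $|A|\le g(A)$ for all nonempty $A\subseteq R$ are the independent sets of a matroid. The rank of $A$ is the minimum of $|A_0|+\sum_{i\ge1}g(A_i)$ over partitions of $A$ in which only $A_0$ may be empty.
- **T4 [18].** In an ordered loopless matroid, a *broken circuit* is a circuit minus its least element. A set containing none is called *NBC*. Every NBC set lies in an NBC basis, and the number of NBC bases does not depend on the order.
- **T5 [19].** At a uniformly random point over $\mathbb F$, a nonzero polynomial of degree $t$ has expected order of vanishing at most $t/q$.
- **T6.** A uniformly random linear map $\mathbb F^u\to\mathbb F^v$ fails to be onto with probability at most $q^{v-u}/(q-1)$.

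## III. Upper and Lower Bounds

We first recall the coloring obstruction of [9], [2].

**Lemma 1.** *If $q\le\sqrt{2k}-2$, some instance with $k$ clients violates both (1) and (2).*

*Proof.* Take $q+2$ packets, one client holding all of them, and one client lacking each pair. Duplicate clients to reach $k$. Both bounds equal $2$. A solution with two transmissions would give $q+2$ pairwise independent vectors in $\mathbb F^2$, which do not exist. ∎

Our main result shows that, up to logarithmic factors, no instance is worse.

**Theorem 2.** *There is an absolute constant $C_0$ such that the following hold for all $k\ge 2$ and all prime powers $q\ge C_0\sqrt k\log^2k$.*

*(a) For any $d$-element subsets $S_1,\dots,S_k$ of a finite set $U$, there is a $d\times|U|$ matrix over $\mathbb F$ whose columns indexed by $S_i$ are independent for every $i$.*

*(b) Every instance with $k$ clients satisfies (1) and (2). If some client holds all the packets, then $\tau_q=n-n_{min}$.*

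Part (b) follows from (a) by the two-phase scheme of [1]. First send $\overline{X_i}$ uncoded. Then put $U=X_i$, pad the sets $\overline{X_j}\cap X_i$ to their maximum size $d$, and let $c_i$ send the $d$ combinations given by the matrix. The reverse inequality $\tau_q\ge n-n_{min}$ always holds.

Choosing arbitrary innovative packets cannot give this result. Let $n=q+1$, let a leader hold everything, and let $c_j$ hold only $x_j$, so that $k=q+2$. Suppose the leader sends the $q-1$ parity checks of a $[q+1,2]$ MDS code. Each is innovative for every $c_j$. The remaining ambiguities of the clients are the $q+1$ lines of that code, and any further combination vanishes on one of them. Thus the selection step of Algorithm IE can fail even at $q=k-2$.

In the rest of the paper, $q$ exceeds a sufficiently large absolute constant, and

$$\ell=\lceil\log q\rceil,\qquad \Delta_0=10^{-6}q/\ell^3,\qquad \Delta=\lfloor\Delta_0/(16\ell)\rfloor .$$

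## IV. Choosing the Last Transmission

The last transmission must avoid one hyperplane per client, and there may be far more than $q$ clients. We show that this is possible if the normals are not concentrated in a small subspace.

Let $H_1,\dots,H_m$ be a list of affine hyperplanes in an affine space $E$ over $\mathbb F$, with repetitions allowed. Let $w_e\neq0$ be the linear part of the equation of $H_e$. The list is *$\delta$-sparse* if every space $V$ of linear forms contains $w_e$ for at most $\delta\dim V$ indices $e$. A point is *free* if it lies on no $H_e$.

Affine subspaces are always nonempty, and $r(A)$ denotes the codimension of $A$. A random point is *spread* if it lies in each affine subspace $A$ with probability at most $(17/q)^{r(A)}$.

**Theorem 3.** *Every $\Delta_0$-sparse list of $m\le q^2$ hyperplanes has a spread random free point.*

For prime $q$, the results of [12] give a free point at sparsity of order $\log q$, with no limit on $m$. Our proof is a Kirkwood–Salsburg type argument with broken circuits, in the spirit of work on chromatic roots [13], [14]. The logarithmic potential below resembles the counting used for two-query locally decodable codes [15].

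### A. Stable lists

In this section, "hyperplane" means a member of the list. Let $I(A)$ be the space of affine functions vanishing on $A$, and let $A^\circ$ be the space of their linear parts. A *flat* is a nonempty intersection $H_J=\bigcap_{e\in J}H_e$, including $H_\emptyset=E$.

Call $A$ and $B$ *separated* if $A^\circ\cap B^\circ=0$ and every hyperplane containing $A\cap B$ contains $A$ or $B$. The second condition says that every hyperplane equation in $I(A)\oplus I(B)$ lies in one summand. Hence separation persists when $A$ or $B$ is enlarged.

The hyperplanes containing a flat $F$ form a matroid. Its connected components define flats $F_i$, the *components* of $F$, with $I(F)=\bigoplus_iI(F_i)$. If flats $F$ and $G$ are separated, the components of $F\cap G$ are those of $F$ together with those of $G$.

For $w_e\notin V$, the *class* of $e$ modulo $V$ consists of all $f$ such that $w_f$ is a nonzero multiple of $w_e$ modulo $V$. Let $\mu_e(V)$ be its size, and put $\mu_e(V)=q^2$ if $w_e\in V$. The potential

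$$\phi(V)=\sum_e\log\mu_e(V)$$

is nondecreasing in $V$ and lies in $[0,2\ell m]$.

The *trace* of $H_e$ on $A$ is $H_e\cap A$. A sequence $e_1,\dots,e_r$ with independent linear parts is *reduced* if each $e_j$ is the least index having its trace on $H_{e_1}\cap\dots\cap H_{e_{j-1}}$. Subsequences of reduced sequences are reduced. The reduced sequences with intersection $F$ correspond bijectively to the maximal chains of flats from $E$ to $F$. We denote their number by $\operatorname{ch}(F)$.

Put $p=1088\ell/q$. A *history* $\omega$ is a reduced sequence together with times $0<t_1<\dots<t_r<p$. We integrate over histories by summing over sequences and using Lebesgue measure on the times. The empty history has mass $1$. Let $\omega(t)$ be the intersection of the hyperplanes appearing before time $t$. Define

$$\Phi_V(\omega)=\int_0^p\phi\big(V+\omega(t)^\circ\big)\,dt,\qquad \Psi(V)=\int_{\Omega_V}\exp(-4\Phi_V),$$

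where $\Omega_V$ consists of the histories whose linear parts are independent modulo $V$. The function $\Psi$ is nonincreasing. The list is *stable* if

$$\Psi(V)\ge2^{-\dim V}\Psi(0)\quad\text{for every }V.$$

We first show that stable lists have free points. We then reach a stable list by fixing the values of a few linear forms.

**Lemma 4.** *Let the list be stable, let $B$ be an affine subspace, and put $V=B^\circ$. The set $\Omega'$ of histories whose final flat is separated from $B$ satisfies*

$$\int_{\Omega'}\exp(-4\Phi_V)\ge4^{-r(B)}\Psi(0).$$

*Proof.* Let $Z$ be a flat separated from $B$. Consider the distinct traces $Y=Z\cap H_e$ with $w_e\notin Z^\circ+V$. Call $Y$ *bad* if it is not separated from $B$. We claim that

$$\#\{\text{bad traces}\}\le2\big(\phi(Z^\circ+V)-\phi(Z^\circ)\big).\tag{3}$$

Group the traces by their intersection with $B$. If $Y$ is bad, some $H_f$ contains $Y\cap B$ but contains neither $Y$ nor $B$. Since $Z$ is separated from $B$, it does not contain $Z\cap B$. So $Z\cap H_f$ is a second member of the group of $Y$.

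Members of a group intersect, so they come from different classes modulo $Z^\circ$. They all come from one class modulo $Z^\circ+V$. Inside each class modulo $Z^\circ+V$, mark one largest class modulo $Z^\circ$. A group then has at most one member from a marked class. Hence the number of bad traces is at most twice the number of indices in unmarked classes. For each such index, $\mu_e$ at least doubles when $V$ is added. This proves (3).

Now scan a history $\omega\in\Omega_V$ in time order. Keep an entry exactly when the intersection of the kept entries stays separated from $B$. This gives $\omega'\in\Omega'$ with $\Phi_V(\omega')\le\Phi_V(\omega)$.

An entry discarded at time $t$ is the least index of a bad trace on $\omega'(t)$. By (3), for fixed $\omega'$ the possible discarded time–index pairs form a set of total length at most $\lambda=2(\Phi_V-\Phi_0)(\omega')$. Its finite subsets have total mass at most $\sum_j\lambda^j/j!=\exp\lambda$. Therefore, by the Cauchy–Schwarz inequality,

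$$\Psi(V)\le\int_{\Omega'}\exp(-2\Phi_V-2\Phi_0)\le\Big(\Psi(0)\int_{\Omega'}\exp(-4\Phi_V)\Big)^{1/2}.$$

Stability completes the proof. ∎

Let $\nu(F)$ be the number of NBC sets in the matroid of hyperplanes containing $F$.

**Lemma 5.** *Let the list be stable and let $\mathcal F$ be a family of flats. For each $F\in\mathcal F$, let $B_F\subseteq F$ be an affine subspace with $r(B_F)\le r(F)+t$. Suppose that $F\cap G$ determines $F$ whenever $F\in\mathcal F$ and $G$ is a flat separated from $B_F$. Then*

$$\sum_{F\in\mathcal F}\nu(F)(68/q)^{r(F)}\le4^t.$$

*Proof.* Take a history $\alpha$ ending at $F\in\mathcal F$ and a history $\omega$ ending at a flat separated from $B_F$. Merge them by time, ignoring the null set of ties.

The merged sequence is reduced. To see this, let $e$ be an entry of $\omega$ at time $s$, and suppose $H_f$ has the same trace as $H_e$ on $\alpha(s)\cap\omega(s)$. Then $H_f$ does not contain $\alpha(s)$, so by separation it contains $\omega(s)\cap H_e$. It therefore has the same trace as $H_e$ on $\omega(s)$, and $f\ge e$. Entries of $\alpha$ are treated symmetrically.

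The merged history determines $F$. It then determines $\alpha$, whose entries are exactly those containing $F$. So merging is injective, and it preserves measure. Moreover, $\Phi_0(\alpha\cup\omega)\le\Phi_{B_F^\circ}(\omega)$. Applying Lemma 4 and dividing by $\Psi(0)$, we obtain

$$\sum_{F\in\mathcal F}\operatorname{ch}(F)\frac{p^{r(F)}}{r(F)!}\,4^{-r(F)-t}\le1.\tag{4}$$

It remains to compare $\nu(F)$ with $\operatorname{ch}(F)$. Put $r=r(F)\ge1$ and order the hyperplanes at random. An NBC basis $b_1>\dots>b_r$ gives the chain $Y_j=H_{b_1}\cap\dots\cap H_{b_j}$, and $b_j$ is the least hyperplane containing $Y_j$. Thus the chain determines the basis.

Fix a chain, and let $m_j$ hyperplanes contain $Y_j$. The chain arises only if, for every $j$, the least of these does not contain $Y_{j-1}$. These events are independent and have probabilities $1-m_{j-1}/m_j$, where $m_0=0$. The probabilities sum to at most $\sum_{i\le m}1/i\le2\ell$, so their product is at most $(2\ell/r)^r$. By T4,

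$$\nu(F)\le\operatorname{ch}(F)(4\ell)^r/r!,$$

which also holds for $r=0$. Since $4\ell\cdot68/q=p/4$, the lemma follows from (4). ∎

### B. Free points of a stable list

**Lemma 6.** *A stable list has a free point, and a uniformly random free point is spread.*

*Proof.* For an affine subspace $A$, let $z(A)$ be the fraction of its points that lie on no hyperplane except those containing $A$. We will prove

$$z(A)\le17^{r(A)}z(E).\tag{5}$$

Taking $A$ to be a point gives $z(E)>0$. A uniform free point lies in $A$ with probability at most $q^{-r(A)}z(A)/z(E)$, so (5) proves the lemma.

*Step 1: an identity for $z$.* For an affine subspace $Y\subseteq A$, let $\mathsf M_{A,Y}$ be the matroid of hyperplanes containing $Y$ but not $A$, represented by their linear parts modulo $A^\circ$. Let $\mathcal N_A$ consist of the sets $J$ that are independent modulo $A^\circ$ and NBC in $\mathsf M_{A,A\cap H_J}$.

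The missing element of a broken circuit inside $J$ always contains $A\cap H_J$. Hence a subset of any $\mathsf M_{A,Y}$ belongs to $\mathcal N_A$ exactly when it is NBC in that matroid. The family $\mathcal N_A$ is closed under subsets. Also $\mathcal N_A\subseteq\mathcal N_E$, because a broken circuit that is independent modulo $A^\circ$ remains a broken circuit modulo $A^\circ$.

In a nonempty matroid, adding or removing the least element pairs NBC sets of opposite parity. Applying this to $\mathsf M_{A,\{x\}}$ and averaging over $x\in A$ gives

$$z(A)=\sum_{J\in\mathcal N_A}(-1/q)^{|J|}.$$

Here $q^{-|J|}$ is also the probability that a uniform point of $E$ lies in $H_J$. The smallest flat containing that point equals $F$ with probability $q^{-r(F)}z(F)$. Hence

$$z(A)=\sum_F\kappa(F)\,q^{-r(F)}z(F),\qquad \kappa(F)=\sum_{J\in\mathcal N_A,\ H_J\supseteq F}(-1)^{|J|}.\tag{6}$$

*Step 2: two families of flats.* Call a component $F_i$ of $F$ *involved* if $F^\circ\cap A^\circ$ has a nonzero projection on the summand $F_i^\circ$. Let $\mathcal F_1$ consist of the flats all of whose components are involved. For such a flat, choose $B_F\subseteq F$ with $B_F^\circ=F^\circ+A^\circ$. If $G$ is separated from $B_F$, then $(F\cap G)^\circ\cap A^\circ=F^\circ\cap A^\circ$. So $F$ is the intersection of the involved components of $F\cap G$, and Lemma 5 applies to $\mathcal F_1$ with $t=r(A)$.

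Next let $P$ be an affine subspace and suppose $F^\circ\cap P^\circ=0$. Say that $P$ *touches* $F_i$ if some hyperplane equation in $I(P)\oplus\bigoplus_jI(F_j)$ has nonzero parts in both $I(P)$ and $I(F_i)$. Let $\mathcal F_2(P)$ consist of those $F$ all of whose components are touched, and put $B_F=P\cap F$. If $G$ is separated from $B_F$, the touched components of $F\cap G$ are exactly those of $F$. So Lemma 5 applies to $\mathcal F_2(P)$ with $t=r(P)$.

*Step 3: cancellation.* Write an arbitrary flat as $F=F'\cap F''$, where $F'$ collects the involved components and $F''$ the others. Then $F'\in\mathcal F_1$ and $F''^\circ\cap(A^\circ+F'^\circ)=0$. Split each set in the sum for $\kappa(F)$ accordingly as $J'\cup J''$. Fix $J'\in\mathcal N_A$ and put $P=A\cap H_{J'}$, so that $r(P)\le r(A)+r(F')$.

Suppose $P$ does not touch some component $F_i$ of $F''$. Then every hyperplane equation in $I(P\cap F'')$ lies either in $I(F_i)$ or in the sum of the other summands. Since $I(A)\subseteq I(P)$, no circuit of $\mathsf M_{A,P\cap F''}$ contains hyperplanes of both kinds. The least hyperplane containing $F_i$ therefore lies in no broken circuit. Adding or removing it shows that the sum over $J''$ is zero.

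Otherwise $F''\in\mathcal F_2(P)$, and the sum over $J''$ has absolute value at most $\nu(F'')$. There are at most $\nu(F')$ choices of $J'$. Two applications of Lemma 5 give

$$\sum_F|\kappa(F)|(17/q)^{r(F)}\le\sum_{F'\in\mathcal F_1}\nu(F')(17/q)^{r(F')}4^{r(A)+r(F')}\le16^{r(A)}.\tag{7}$$

Finally, let $z^*=\max_Az(A)17^{-r(A)}$, which is positive because $z=1$ on points. By (6) and (7), $z(A)\le z^*16^{r(A)}$ for every $A$. So the maximum is attained only at $A=E$, which proves (5). ∎

### C. Reaching a stable list

*Proof of Theorem 3.* Put $\delta_j=\Delta_0(2-j/(3\ell))$. We show by induction on $j\le3\ell$ that the conclusion holds for $\delta_j$-sparse lists with $m<2^j$ and $m\le q^2$. The case $j=0$ is trivial, and $j=3\ell$ is the theorem.

For a space $D$ of forms, let $u(D)=\#\{e:w_e\in D\}$ and $g(D)=\delta_{j-1}\dim D-u(D)$. We maintain an integer $\sigma$ and an affine subspace $E'$, with $D=E'^\circ$, that misses every $H_e$ with $w_e\in D$.

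The other hyperplanes restrict to a list on $E'$. We define $\Psi_{E'}$ for this list using the potential $V/D\mapsto\phi(V)$. This differs from the list's own potential by a constant, which does not affect stability. The invariants are:

1. $g(D)\le g(D')$ for all $D'\supseteq D$, so the restricted list is $\delta_{j-1}$-sparse;
2. $g(D)\le\delta_{j-1}\sigma$;
3. $\Psi_{E'}(0)\le2^{-\sigma}\exp(pm)$.

They hold for $E'=E$ and $\sigma=0$. If the restricted list is stable, we finish with Lemma 6.

Otherwise, let $V/D\ne0$ violate stability and put $\sigma'=\sigma+\dim(V/D)$. The empty history gives $\Psi_{E'}(V/D)\ge\exp(-8p\ell m)$, so $\sigma'\le13p\ell m$. Let $D'$ minimize $g$ among the spaces containing $V$. Then $g(D')\le g(V)\le\delta_{j-1}\sigma'$. Since $\dim D'\ge u(D')/\delta_j$, we get

$$u(D')\le\frac{\delta_j\delta_{j-1}}{\delta_{j-1}-\delta_j}\,\sigma'\le12\ell\Delta_0\cdot13p\ell m\le m/2.$$

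The subspaces $E''\subseteq E'$ with $E''^\circ=D'$ are the points of a quotient affine space $Q$. The hyperplanes with $w_e\in D'\setminus D$ descend to a $\delta_{j-1}$-sparse list on $Q$ with fewer than $2^{j-1}$ members. By induction, choose $E''$ as a spread random free point of $Q$.

The first two invariants hold for $(E'',\sigma')$. Every history on $E''$ is a history on $E'$ that is independent modulo $D'$. Hence $\Psi_{E''}(0)\le\Psi_{E'}(V/D)$, and the third invariant holds too. The process terminates because $D$ grows.

The final point is spread, by backward induction over the steps. Indeed, suppose $A$ has codimension $r$ in $E'$ and its image has codimension $r_1$ in $Q$. Then every nonempty $A\cap E''$ has codimension $r-r_1$ in $E''$. So the probability of $A$ is at most $(17/q)^{r_1}(17/q)^{r-r_1}$. ∎

## V. Scattered Demands

We now choose all but the last transmission at random. If the demands are sufficiently independent, the remaining problem is sparse. The configuration that arises is a finite-field version of Lovász's generic sections of subspaces [16].

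**Lemma 7.** *Let $L_1,\dots,L_k$ be $d$-dimensional subspaces of a space $T$, with $d\ge1$ and $1\le k\le q\Delta/2$. Suppose the indices split into at most $2\Delta$ groups, each of size at most $q$. Suppose also that, for every group $R$ and every $b\in R$, the list $(L_a)_{a\in R}$ has a transversal of nullity at most $\ell$ modulo $L_b$.*

*Then there is a random common complement $W$ of all the $L_a$ such that*

$$\Pr[W+N\ne T]\le(17/q)^j$$

*for every $j\ge1$ and every subspace $N$ with $\dim N\ge d+j$.*

*Proof.* Put $h=\min\{d,3\ell\}$. Let $M=(M_1,M_2):T\to\mathbb F^{d-h}\times\mathbb F^{h-1}$ be a uniformly random linear map, and put $L_a'=L_a\cap\ker M_1$. Call $M_1$ *good for $R$* if the spaces $L'_a$, $a\in R$, all have dimension $h$ and have a transversal of nullity at most $2\ell$.

*Step 1: with probability $1-o(1)$, $M_1$ is good for every group.* This is immediate if $h=d$, so let $h=3\ell$. Let $y$ be a uniformly random transversal of $(L_a)_{a\in R}$, and fix $b\in R$. We can generate $y$ from the assumed transversal by resampling one vector at a time. Each step lowers the rank modulo $L_b$ with conditional probability at most $1/q$. Hence $y$ has nullity at most $2\ell$ modulo $L_b$, except with probability $\binom q\ell q^{-\ell}\le1/\ell!$. When this holds, both the nullity of $y$ and $\dim(L_b\cap\langle y\rangle)$ are at most $2\ell$.

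Consider a planted experiment: draw $y$, and then draw $M_1$ uniformly among the maps vanishing on $y$. By T6 applied to each $L_b/(L_b\cap\langle y\rangle)$, the planted map is good for $R$ except with probability $|R|(1/\ell!+q^{-\ell})$.

The planted probability of a pair $(y,M_1)$ is the uniform probability of $M_1$ multiplied by

$$q^{-d|R|+(d-h)\operatorname{rank}y}\le q^{-h|R|}.$$

A good map occurs in exactly $q^{h|R|}$ pairs. So a uniform map is at least as likely to be good as a planted one. Summing over the groups, the failure probability is at most $k(1/\ell!+q^{-\ell})=o(1)$.

*Step 2: the remaining lines are sparse.* Fix $M_1$ that is good for every group. Cramer's rule gives a vector $w_a\in L_a'$ whose coordinates have degree at most $h-1$ in the entries of $M_2$. It spans $L_a'\cap\ker M_2$ whenever $M_2$ maps $L_a'$ onto $\mathbb F^{h-1}$. By T6, this holds for all $a$ except with probability $2k/q^2=o(1)$.

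Let $\rho(A)$ be the rank of $(w_a)_{a\in A}$ when the entries of $M_2$ are indeterminates. Any line in $L'_a$ is the kernel on $L'_a$ of some specialization of $M_2$. So $h$ independent generic copies of $w_a$ span $L_a'$ over the field of rational functions. For nonempty $A$, some group contains at least $|A|/(2\Delta)$ of its indices, and therefore

$$h\rho(A)\ge\dim\sum_{a\in A}L_a'\ge|A|/(2\Delta)-2\ell.$$

Since $\rho(A)\ge1$, we get $|A|\le10\Delta\ell\,\rho(A)$. By T2, the vectors split into $10\Delta\ell$ generically independent lists.

A list of length $v$ has a nonzero $v\times v$ minor of degree at most $vh$. At each value of $M_2$, this minor vanishes to order at least the nullity of the list. By T5, the expected sum of the nullities is at most $kh/q\le3\Delta\ell/2$. With probability at least $3/4$, the sum is at most $6\Delta\ell$. In that case a subspace of dimension $i\ge1$ contains at most

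$$10\Delta\ell i+6\Delta\ell\le\Delta_0i$$

of the vectors.

*Step 3: the last transmission.* Condition on all the events above, which together have probability at least $1/2$. In the dual space of $\ker M$, the hyperplanes $\{f:f(w_a)=0\}$ are $\Delta_0$-sparse. Choose $f$ by Theorem 3 and put $W=\ker f\subseteq\ker M$. Then $W$ has codimension $d$ and meets every $L_a$ trivially.

Let $\dim N\ge d+j$. By T6, $M$ maps $N$ onto $\mathbb F^{d-1}$ except with conditional probability $2q^{-j-1}$. Also, $f$ vanishes on $N\cap\ker M$ with probability at most $(17/q)^{j+1}$. If neither failure occurs, then $W+N=T$. The two probabilities sum to at most $(17/q)^j$. ∎

## VI. Clustered Demands

Lemma 7 does not apply when many clients lack nearly the same packets. We solve each such cluster separately and pass to a quotient in which it becomes a single client.

A *system of order $d$* consists of a finite set $U$ and $d$-element subsets $S_1,\dots,S_k$, where $1\le k\le q\Delta/2$. Write $\mathbb F^S$ for the space of vectors supported on $S$. A *solution* is a common complement $W\subseteq\mathbb F^U$ of the spaces $\mathbb F^{S_i}$. Solutions are exactly the kernels of the matrices in Theorem 2(a).

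A random solution is

- *$(K,\epsilon)$-avoiding* if $\Pr[W\cap N\ne0]\le\epsilon$ for every subspace $N$ with $\dim N\le d-K$;
- *$(K,\epsilon)$-spanning* if $\Pr[W+N\ne\mathbb F^U]\le\epsilon$ for every subspace $N$ with $\dim N\ge d+K$.

For an avoiding solution and any fixed $N$, with probability at least $1-\epsilon$ we have

$$\dim(W\cap N)\le\max\{0,\dim N-d+K\}.\tag{8}$$

**Lemma 8.** *Fix $d$, an integer $1\le K\le28$, and $\epsilon\le q^{-5}$. Suppose every system of order $d$ with $|U|\le d+q/2$ has a $(K,\epsilon)$-avoiding random solution. Then every system of order $d$ has a solution.*

*If the assumed random solutions are also $(K,\epsilon)$-spanning, then every system of order $d$ has a $(4K,\epsilon')$-spanning random solution, where $\epsilon'=2q\epsilon+(17/q)^{2K}$.*

*Proof.* We may assume $d\ge1$.

*Step 1: blocks.* Consider collections of *blocks* $U_\beta\subseteq U$, of sizes $d+s_\beta$ with $s_\beta\ge0$. An index $i$ is *light* if $S_i$ lies in no block. Choose a collection minimizing

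$$\#\{\text{light indices}\}/\Delta+\sum_\beta(s_\beta+6K).$$

Comparison with the empty collection gives $\sum_\beta(s_\beta+6K)\le k/\Delta\le q/2$. By minimality, each block contains some $S_i$ that lies in no other block.

For a set $A$ of light indices and a set $\mathcal B$ of blocks, let $U(A,\mathcal B)$ be the union of the corresponding sets. Replacing $\mathcal B$ by this single block cannot lower the cost. So, unless both $A$ and $\mathcal B$ are empty,

$$|U(A,\mathcal B)|\ge d-6K+\sum_{\beta\in\mathcal B}(s_\beta+6K)+|A|/\Delta.\tag{9}$$

In each block, extend every $S_i\cap U_\beta$ to a $d$-element subset of $U_\beta$. Choose the assumed random solutions $W_\beta\subseteq\mathbb F^{U_\beta}$ of these systems independently. Then $\dim W_\beta=s_\beta$ and $W_\beta\cap\mathbb F^{S_i}=0$ for all $i$. Put $W_0=\sum_\beta W_\beta$.

*Step 2: replacement.* We use an exchange argument like that of [3]. Suppose a fixed list contains disjoint batches for some of the blocks, where the batch for $\beta$ consists of $s_\beta+K$ vectors of $\mathbb F^{U_\beta}$. Replace each batch by a basis of $W_\beta$. We claim that the nullity does not increase, except with probability $q\epsilon/2$.

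Replace the batches one at a time. Let $Z$ be the span of the other current vectors, which is independent of $W_\beta$. Put $\gamma=\dim(Z\cap\mathbb F^{U_\beta})$. The old batch adds at least $\max\{0,\gamma-d+K\}$ to the nullity. The new batch adds $\dim(W_\beta\cap Z)$. The claim follows from (8), since there are at most $q/2$ blocks.

*Step 3: a small subspace meets only one block's solution.* Fix $N$ with $\dim N\le d+4K$. We claim that, except with probability $q\epsilon/2$,

$$W_0\cap N=0\qquad\text{or}\qquad W_0\cap N=W_\alpha\cap N,\tag{10}$$

where the block $\alpha$ depends only on $N$.

First suppose $\dim(N\cap\mathbb F^{U_\beta})\le d-K$ for all $\beta$. Then every set $\mathcal B$ of blocks spans dimension at least $\sum_{\mathcal B}(s_\beta+K)$ modulo $N$. For one block this is the assumption, and for two or more it follows from (9). By T1, there are batches that are jointly independent modulo $N$. Applying Step 2 to these batches and a basis of $N$ gives $W_0\cap N=0$.

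Otherwise, choose $\alpha$ with $\dim(N\cap\mathbb F^{U_\alpha})>d-K$. The space $N'=N+\mathbb F^{U_\alpha}$ has dimension at most $d+s_\alpha+5K$. By (9) applied to $\mathcal B\cup\{\alpha\}$, every set $\mathcal B$ of other blocks spans dimension at least $\sum_{\mathcal B}(s_\beta+K)$ modulo $N'$. The same argument gives $N'\cap\sum_{\beta\ne\alpha}W_\beta=0$. Hence $W_0\cap N'=W_\alpha$, which proves (10).

In particular, for each $i$ we have $W_0\cap\mathbb F^{S_i}=0$ except with probability $q\epsilon/2$.

*Step 4: the quotient is scattered.* In $T=\mathbb F^U/W_0$, take the images of the spaces $\mathbb F^{S_i}$ for light $i$, and one image $L_\beta$ of $\mathbb F^{U_\beta}$ for each block. These are at most $k$ subspaces. If $S_i\subseteq U_\beta$, then $W_\beta+\mathbb F^{S_i}=\mathbb F^{U_\beta}$, so $\mathbb F^{S_i}$ also has image $L_\beta$. We verify the hypothesis of Lemma 7.

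On sets of light indices, define

$$g(A)=\min_{\mathcal B}\Big\{|U(A,\mathcal B)|-d+6K-\sum_{\beta\in\mathcal B}(s_\beta+6K)\Big\}.$$

This function is nondecreasing. It is submodular, being a partial minimum of a submodular function. By (9), $g(A)\ge|A|/\Delta$ for nonempty $A$. By T3 and T2, the light indices split into $\Delta$ groups within which every nonempty $A$ satisfies $g(A)\ge|A|$. Subdivide these into groups of size at most $q$, and let the spaces $L_\beta$ form one more group. There are at most $\Delta+k/q+1\le2\Delta$ groups.

Fix a light group $R$ and an index $b\in R$. Request one element from each $S_a$, $a\in R$, and $s_\beta+K$ elements from each $U_\beta$, all to be distinct and outside $S_b$. Requests involving $A$ and $\mathcal B$ have at least

$$|U(A,\mathcal B)|-d\ge|A|+\sum_{\beta\in\mathcal B}(s_\beta+6K)-6K$$

elements available. By T1, all but $6K$ requests can be met.

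Use unit vectors for the met requests and zero vectors for the others, and append a basis of $\mathbb F^{S_b}$. This list has nullity at most $6K$. By Step 2, except with probability $q\epsilon/2$, the vectors chosen for $R$ have nullity at most $6K\le\ell$ modulo $\mathbb F^{S_b}+W_0$.

For the group of the spaces $L_\beta$, take $S_b$ inside the given block and request $s_\beta+K+1$ elements from each block. The same count applies, and the extra elements provide the transversal.

Steps 3 and 4 have imposed at most $2k$ conditions on the spaces $W_\beta$. All hold with probability at least $1-kq\epsilon\ge1/2$. Condition on this event and apply Lemma 7. The preimage $W\subseteq\mathbb F^U$ of the resulting complement is a solution.

*Step 5: spanning.* Assume that the $W_\beta$ are also spanning. It suffices to consider $\dim N=d+4K$.

Suppose $\dim(N\cap\mathbb F^{U_\beta})\ge d+K$ for some $\beta$. Then $W_\beta+N\supseteq\mathbb F^{U_\beta}$ except with conditional probability $2\epsilon$. As the block contains some $S_i$, this gives $W+N=\mathbb F^U$.

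Otherwise, (10) and (8) give $\dim(W_0\cap N)\le2K$ except with conditional probability $2q\epsilon$. The image of $N$ in $T$ then has dimension at least $d+2K$. Lemma 7 bounds the remaining failure probability by $(17/q)^{2K}$. ∎

We finish by applying Lemma 8 twice, with a dualization in between.

*Proof of Theorem 2(a).* For large $C_0$, the hypothesis implies that $q$ is large and that $k\le q\Delta/2$, since $q\Delta=\Theta(q^2/\log^4q)$. So it suffices to solve every system.

First let $|U|\le q$. Take a Reed–Solomon code of codimension $d$ and multiply its coordinates by independent uniform nonzero scalars. The result $W$ is MDS, so it is a solution.

For $v\ne0$, we have $\Pr[v\in W]\le(q-1)^{-d}\le4q^{-d}$. Indeed, the probability is zero unless $v$ has more than $d$ nonzero coordinates. In that case, the scalars on any $d$ of those coordinates are determined by the other scalars. A union bound over the lines of $N$ shows that $W$ is $(7,q^{-7})$-avoiding. The dual code is also a randomly scaled MDS code, so the same estimate shows that $W$ is $(7,q^{-7})$-spanning.

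Next let $d\le q/2$. Then $|U|\le d+q/2$ implies $|U|\le q$, so Lemma 8 applies with $K=7$ and $\epsilon=q^{-7}$. Every system of order at most $q/2$ therefore has a $(28,q^{-5})$-spanning random solution.

Finally, $W$ solves the system $(S_i)$ exactly when $W^\perp$ solves the system $(U\setminus S_i)$. This duality exchanges avoiding and spanning. Hence, for every $d$, each system with $|U|\le d+q/2$ has a $(28,q^{-5})$-avoiding random solution. Lemma 8 with $K=28$ and $\epsilon=q^{-5}$ now solves every system. ∎

## VII. Conclusion

We showed that the condition $|\mathbb F|\ge k$ in the two upper bounds of [1] can be relaxed to $|\mathbb F|\ge C_0\sqrt k\log^2k$, and that no smaller exponent is possible. By Theorem 2(a), the same field size suffices for a linear erasure code of any length and dimension $d$ with $k$ prescribed decoding sets of size $d$.

Several questions remain. We do not know whether the factor $\log^2k$ can be removed. Our constant is very large, and the proof gives no polynomial-time algorithm. Finally, (1) is not tight for every instance, and we leave open whether fields of size $k^{1/2+o(1)}$ always attain the large-field optimum when several clients must send coded packets.
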